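# When do doubly infinite residual neural networks stop being linear? A large deviation approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual networks (ResNets) whose parameters shrink with depth converge to diffusion processes. Peluchetti and Favaro (2021) argued that, when the width $D$ also diverges, such a network with activation $\tanh$ collapses to Bayesian linear regression. We determine how much data this collapse withstands, for every joint growth of $D$ and of the depth $L$. The critical sample size is $D\log^2(eL/D)$ for $D\le L$, it is $D^{1/3}L^{2/3}$ for $L\le D\le L^4$, and it is $L^2$ for $D\ge L^4$. Well below it, the exact posterior concentrates on the best affine fit. Well above it, and if $D=o(L^4)$, the posterior is consistent for every continuous regression function. For $L\ll D\ll L^4$ we solve the transition exactly. The prior satisfies a large deviation principle whose rate function is a multiple of the power $2/3$ of a Barron seminorm, and the posterior jumps from linear regression to Barron-penalized regression at an explicit critical constant. For narrow networks, including those of fixed width, we compute the exact exponential cost of leaving the polynomials of a given degree.

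## 1. Introduction

A neural network with random parameters is a prior distribution on functions, and much of what is known about this prior comes from letting the network grow. Large width gives Gaussian processes (Neal, 1996). Peluchetti and Favaro (2020, 2021) showed that large depth gives diffusion processes, for ResNets whose parameters have variance inversely proportional to the number $L$ of layers. They then sent the width $D$ to infinity as well, and reached a negative conclusion: with one activation such as $\tanh$ in each block, the limiting prior is that of a linear regression. Their derivation is partly heuristic and takes depth before width. They conjectured that the order is immaterial, and they proposed the linear model as a surrogate for inference in large finite networks.

A weak limit of the prior determines the posterior for a fixed dataset (Hron et al., 2020). It says little when the sample size $N$ grows with the network, because the likelihood can then select events of prior probability $e^{-cN}$. To know whether these ResNets really lack expressive power, one must know how improbable the nonlinear functions are, and which of them are the least improbable.

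Later work leaves this question open. Depth limits and their commutation with width limits have been established at initialization (Marion et al., 2022; Hayou and Yang, 2023; Cirone et al., 2023), and during training for linear networks (Zhang and Hayou, 2026). Bayesian inference with $D,L,N$ all large is solved for linear networks (Hanin and Zlokapa, 2023). For weakly nonlinear networks, explicit results beyond the kernel limit are perturbative and assume fewer observations than input dimensions (Hanin and Zlokapa, 2024; Hanin and Jiang, 2026). Camilli et al. (2025) give sufficient conditions for a network of fixed depth with high-dimensional inputs to reduce to a linear model. Large deviation principles are known at fixed depth, with speed $D$, for the output divided by $\sqrt D$ (Macci et al., 2024, 2026; Vogel, 2024). Their rate functions are nested variational problems over kernels, which Papagiannouli et al. (2026) use to study posteriors.

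### 1.1 Our contributions

We show that the collapse is governed by

$$
N_*=\begin{cases} D\log^2(eL/D), & D\le L,\\ D^{1/3}L^{2/3}, & L\le D\le L^4,\\ L^2, & D\ge L^4.\end{cases}\tag{1}
$$

The prior probability of a visibly non-affine function is $e^{-\Theta(N_*)}$. If $D=o(L^4)$, every continuous function can be approximated at a cost of this same order (Theorem 2). The posterior therefore passes from linear regression to universal consistency at $N\asymp N_*$ (Theorem 5). For $D=L$, a sample size proportional to the width is already critical.

We obtain sharp constants in two regimes. For $L\ll D\ll L^4$ we find the rate function of the prior in closed form (Theorem 3), together with the location and nature of the posterior transition (Theorem 6). As far as we know, this is the first explicit non-perturbative description of the posterior of a nonlinear network with depth, width and sample size diverging together. For $D=L^{o(1)}$, which includes the order of limits of Peluchetti and Favaro, the cost of nonlinearity is asymptotic to $D\log^2L/18$ (Theorem 4).

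Several ingredients have known antecedents. Log-normal growth of hidden states appears in Hanin and Nica (2020) and Li et al. (2021). Deviations carried by a single summand go back to Nagaev (1969). Our seminorm is a weighted version of those of Barron (1993) and Bach (2017), whose link with quadratic weight penalties is studied by Savarese et al. (2019). The ordering of functions by degree resembles the flat limit of Gaussian processes (Barthelmé et al., 2023).

### 1.2 Organization of the paper

Section 2 defines the model. Section 3 treats the prior and Section 4 the posterior. Section 5 discusses what remains open. All proofs are in Appendix A.

## 2. Preliminaries on diffusion-scaled ResNets, and notation

Inputs $z$ lie in the closed unit ball $\mathcal Z\subset\mathbb R^Z$, with $Z$ fixed. For $0\le l<L$ the network is

$$
x_0=Az,\qquad h_l=\frac{1}{\sqrt L}\Big(\frac{W_lx_l}{\sqrt D}+b_l\Big),\qquad x_{l+1}=x_l+\phi(h_l),\qquad f(z)=\frac{\langle G,x_L\rangle}{\sqrt D}.
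$$

Under the prior $\mathbb P$, all entries of $A\in\mathbb R^{D\times Z}$, $W_l\in\mathbb R^{D\times D}$ and $b_l,G\in\mathbb R^D$ are independent standard Gaussians. This is the completed ResNet of Peluchetti and Favaro (2021, Section 5.5), with integration time and variance parameters equal to one.

**Assumption 1 (activation function).** The function $\phi$ is odd and real analytic. It is bounded, and so is each of its derivatives. Moreover $|\phi'|\le\phi'(0)=1$ and $\phi'''(0)\ne0$.

This assumption is in force throughout, and it holds for $\tanh$, $\arctan$ and $\sin$. It implies that $\phi^{(k)}(0)\neq0$ for infinitely many odd $k$, and that $\chi(a)=\phi(a)-a$ satisfies

$$
|\chi(a)|\le C\min(a^2,|a|^3),\qquad |\chi'(a)|\le C\min(|a|,a^2).\tag{2}
$$

Let $\mathcal F_l$ be generated by $A$ and $(W_j,b_j)_{j<l}$, and put $\bar x_l=(x_l/\sqrt D,1)$. Given $\mathcal F_l$, the coordinates of $h_l$ are i.i.d. centered Gaussian processes with covariance $\langle\bar x_l(z),\bar x_l(z')\rangle/L$.

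Write $\tilde z=(z,1)$, and let $\iota$ be the last coordinate vector of $\mathbb R^{Z+1}$. Replacing $\phi$ by the identity gives a network with layers $J_l\tilde z$ and affine output $\ell(z)=\langle G,J_L\tilde z\rangle/\sqrt D$, where

$$
J_0=(A,0),\qquad J_{l+1}=J_l+L^{-1/2}\big(D^{-1/2}W_lJ_l+b_l\iota^\top\big).
$$

The remainder $r_l=x_l-J_l\tilde z$ satisfies

$$
r_0=0,\qquad r_{l+1}=r_l+(LD)^{-1/2}W_lr_l+\chi(h_l).\tag{3}
$$

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Fix a probability measure $\mu$ with support $\mathcal Z$. For functions on $\mathcal Z$, the symbols $\|\cdot\|_\infty$, $\|\cdot\|_\mu$ and $\|\cdot\|_{\rm H}$ denote the uniform, $L^2(\mu)$ and $\frac12$-Hölder norms, and $\operatorname{dist}$ is uniform distance. The polynomials of degree at most $k$ form the space $\mathcal P_k$. The $L^2(\mu)$ projection of $g$ onto $\mathcal P_1$ is $g^\parallel$, and $g^\perp=g-g^\parallel$. Finally, $\phi_\theta(z)=\phi(\langle\theta,\tilde z\rangle)$, and similarly for $\chi_\theta$. Positive constants $c,C$ never depend on $D,L,N$, nor on $p$ unless indicated.

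## 3. The prior of doubly infinite ResNets

### 3.1 Arbitrary width and depth

One moment inequality accounts for all three regimes in (1).

**Proposition 1.** For all $D,L\ge1$, all $z\in\mathcal Z$ and all even $p\ge2Z$,

$$
\big\|\max_l|r_l(z)|\big\|_p\le Ce^{Cp/D}\,\frac{\sqrt D+p}{L},\qquad
\big\|\,\|f-\ell\|_{\rm H}\big\|_p\le Ce^{Cp/D}\Big(\frac{\sqrt p}{L}+\frac{p^{3/2}}{L\sqrt D}\Big).
$$

**Theorem 2.** Let $\min(D,L)\to\infty$ in any manner, and fix $\delta>0$.

i) We have $-\log\mathbb P(\operatorname{dist}(f,\mathcal P_1)>\delta)\asymp N_*$.

ii) Let $g\in C(\mathcal Z)$. If $D=o(L^4)$, or if $g\in\mathcal P_3$, then $-\log\mathbb P(\|f-g\|_\mu<\delta)=O(N_*)$.

**Remark.** The following informal count explains (1). Pre-activations are typically of size $L^{-1/2}$, where $\phi$ is almost linear. A narrow network can enlarge its whole hidden state by a factor $\rho$, at cost $D\log^2\rho$. A wider network can make one pre-activation of order one, at cost $L$. Doing so in $m$ layers turns a single coordinate into a shallow network with $m$ units. Reading out that coordinate costs $D/m^2$, and $Lm+D/m^2$ is smallest at $m\asymp(D/L)^{1/3}$. A very wide network can use its output layer to enlarge the typical cubic term, which has size $1/L$, at cost $L^2$.

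**Remark.** Proposition 1 and Lemma 9 show that, in every joint limit, $f$ converges in law in $C(\mathcal Z)$ to the centered Gaussian process with kernel $e\langle z,z'\rangle+e-1$. This is the kernel found by Peluchetti and Favaro. The relation between $D$ and $L$ is thus irrelevant to the weak limit, although it determines the large deviations.

### 3.2 Wide ResNets

For $g\in C(\mathcal Z)$, let $\|g\|_{\mathcal B}\in[0,\infty]$ be the infimum of those $B$ for which $g$ is a uniform limit of finite sums

$$
\langle\beta,\tilde z\rangle+\sum_jc_j\phi_{\theta_j}(z)\qquad\text{with}\qquad\sum_j|c_j|\,|\theta_j|^2\le B.
$$

This Barron seminorm vanishes exactly on $\mathcal P_1$. Define

$$
I(g)=\frac32\Big(\frac{\|g\|_{\mathcal B}}{2e}\Big)^{2/3}.
$$

**Theorem 3.** Let $D/L\to\infty$ and $D/L^4\to0$. For every $g\in C(\mathcal Z)$,

$$
\lim_{\delta\downarrow0}\liminf\frac{\log\mathbb P(\|f-g\|_\infty<\delta)}{D^{1/3}L^{2/3}}
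=\lim_{\delta\downarrow0}\limsup\frac{\log\mathbb P(\|f-g\|_\infty<\delta)}{D^{1/3}L^{2/3}}=-I(g).
$$

Moreover, $f^\perp$ satisfies the full large deviation principle in $\{g\in C(\mathcal Z):g=g^\perp\}$, with speed $D^{1/3}L^{2/3}$ and good rate function $I$.

The output is not rescaled in this statement. The rate function is not quadratic, so no Gaussian process reproduces these deviations.

### 3.3 Narrow ResNets

In the next theorem the width may remain fixed.

**Theorem 4.** Let $L\to\infty$ with $\log D=o(\log L)$, and fix $\delta>0$. Then

$$
-\log\mathbb P(\operatorname{dist}(f,\mathcal P_1)>\delta)\sim\frac{D\log^2L}{18}.
$$

For every odd $k\ge3$ with $\phi^{(k)}(0)\ne0$,

$$
-\log\mathbb P(\operatorname{dist}(f,\mathcal P_{k-1})>\delta)\sim\frac18\Big(1-\frac1k\Big)^2D\log^2L.
$$

For $\tanh$, every odd $k\ge3$ is allowed.

## 4. The posterior of doubly infinite ResNets

We observe $y_i=g_0(z_i)+\varepsilon_i$ for $i\le N$. Here $g_0\in C(\mathcal Z)$ is fixed, and the variables $z_i\sim\mu$ and $\varepsilon_i\sim\mathcal N(0,1)$ are independent. Bayesian inference on all parameters of the finite network gives

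$$
\Pi_N(df)\propto e^{-N\mathcal R_N(f)}\,\mathbb P(df),\qquad \mathcal R_N(f)=\frac1{2N}\sum_{i\le N}(y_i-f(z_i))^2.
$$

Posterior probabilities below converge in probability with respect to the data.

**Theorem 5.** Let $\min(D,L,N)\to\infty$, and fix $\delta>0$.

i) If $N/N_*\to0$, then $\Pi_N(\|f-g_0^\parallel\|_\infty>\delta)\to0$.

ii) If $N/N_*\to\infty$, and either $D=o(L^4)$ or $g_0\in\mathcal P_3$, then

$$
\Pi_N\Big(\int\min\{1,(f-g_0)^2\}\,d\mu>\delta\Big)\to0.
$$

Cubic regression functions show that the threshold has the right order in every joint limit. In the regime of Theorem 3 we can resolve the critical window.

**Theorem 6.** Let $D/L\to\infty$, $D/L^4\to0$ and $N/(D^{1/3}L^{2/3})\to\vartheta\in(0,\infty)$. The set $\mathcal M_\vartheta$ of minimizers in $C(\mathcal Z)$ of

$$
\Phi(g)=\frac\vartheta2\|g-g_0\|_\mu^2+\frac32\Big(\frac{\|g\|_{\mathcal B}}{2e}\Big)^{2/3}
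$$

is nonempty and compact, and $\Pi_N(\operatorname{dist}(f,\mathcal M_\vartheta)>\delta)\to0$ for every $\delta>0$. If $g_0$ is not affine, then

$$
\vartheta_c=\inf_{u=u^\perp,\ \|u\|_\mu=1}\Big(\frac{2\|u\|_{\mathcal B}}{e\,\langle u,g_0\rangle_\mu^2}\Big)^{2/3}
$$

is positive and finite. For $\vartheta<\vartheta_c$ we have $\mathcal M_\vartheta=\{g_0^\parallel\}$. For $\vartheta>\vartheta_c$ every $g\in\mathcal M_\vartheta$ satisfies $\|g^\perp\|_\mu\ge c\vartheta^{-3}$, with $c$ independent of $\vartheta$.

The transition is therefore discontinuous: the nonlinear part of the posterior does not tend to zero as $\vartheta\downarrow\vartheta_c$.

## 5. Discussion

The limited expressive power of doubly infinite ResNets is a small-sample phenomenon, and (1) says what counts as small. For $L\ll D\ll L^4$, the method that replaces linear regression penalizes an $\ell^1$-type seminorm over hidden units, although all parameters are Gaussian. This happens with far fewer observations than the width.

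Our results concern exact Bayesian inference with an odd activation and fixed input dimension. They do not address gradient descent or the cost of sampling. We exhibit changes of the parameters that attain the optimal cost, but we do not prove that the posterior on parameters concentrates on them. Outside the regimes of Theorems 3 and 4, including $D\asymp L$, we determine the threshold only up to constants. Activations with $\phi''(0)\neq0$ have a nonlinear diffusion limit and need a separate analysis.

## Appendix A. Proofs

We use three standard facts.

- Burkholder's inequality: $\|\sum_jd_j\|_p^2\le p^2\sum_j\|d_j\|_p^2$ for Euclidean martingale differences and $p\ge2$.
- The Morrey and Bramble–Hilbert inequalities on $\mathcal Z$: $\|g\|_{\rm H}\le C\|g\|_{W^{1,2Z}}$, and $\operatorname{dist}(g,\mathcal P_{k-1})\le C\sum_{|\mathbf i|=k}\|\partial^{\mathbf i}g\|_{L^{2Z}}$.
- Since $\phi$ is continuous and not a polynomial, the span of the $\phi_\theta$ is dense in $C(\mathcal Z)$ (Leshno et al., 1993).

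### A.1 Moment estimates

The next lemma is a martingale inequality in the spirit of Pinelis (1994). Independence of the coordinates gives the factor $D+p$ in place of $Dp$.

**Lemma 7.** Let $X\in\mathbb R^D$ and $t\ge0$ be $\mathcal F$-measurable. Suppose that, given $\mathcal F$, the coordinates of $Y$ are independent and symmetric, with even moments at most those of $\mathcal N(0,t^2)$. Then, for even $p$,

$$
\|X+Y\|_p^2\le\|X\|_p^2+(D+p)\|t\|_p^2.
$$

*Proof.* The conditional expectation of $(\sum_d(X_d+Y_d)^2)^{p/2}$ is a polynomial with nonnegative coefficients in the $X_d^2$ and the even moments of the $Y_d$. We may therefore take $Y=B_{t^2}$, for an independent Brownian motion $B$. For fixed $X$, the function $\psi(u)=\mathbb E|X+B_u|^p$ satisfies

$$
\psi'=\tfrac p2(D+p-2)\,\mathbb E|X+B_u|^{p-2}\le\tfrac p2(D+p)\psi^{1-2/p}.
$$

Hence $\psi(t^2)^{2/p}\le|X|^2+(D+p)t^2$. Now apply Minkowski's inequality in $L^{p/2}$. ∎

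Let $\partial$ be a partial derivative in $z$. The increments $\phi(h_l)$ and $\phi'(h_l)\odot\partial h_l$ are odd in $(W_l,b_l)$, and they are dominated coordinatewise by $|h_l|$ and $|\partial h_l|$. Lemma 7 gives, for even $p$,

$$
\max\Big\{1+\frac{\|x_l\|_p^2}{D},\ \frac{\|\partial x_l\|_p^2}{D}\Big\}\le\Big(2+\frac pD\Big)e^{(1+p/D)l/L}.\tag{4}
$$

*Proof of Proposition 1.* Fix $z$. Put $\sigma_l^2=1+(|x_l|^2+|\partial x_l|^2)/D$ and $\sigma_*=\max_l\sigma_l$. By (4) and Doob's inequality, $\|\sigma_*\|_{8p}\le Ce^{Cp/D}$.

Let $\xi_j$ be either $\chi(h_j)$ or $\chi'(h_j)\odot\partial h_j$, and put $S_l=\sum_{j<l}\xi_j$. By (2), $|\xi_{j,d}|\le C\min(w^2,w^3)$, where $w=|(h_{j,d},\partial h_{j,d})|$. On $\{\sigma_j\le R\}$ it follows that, for $k\ge2$,

$$
\mathbb E[|\xi_{j,d}|^k\mid\mathcal F_j]\le C^k\,\mathbb E[w^{2k+2}\mid\mathcal F_j]\le k!\,(CR^2/L)^{k+1}.
$$

Since $\xi_{j,d}$ is conditionally symmetric, $\mathbb E[e^{t\xi_{j,d}}\mid\mathcal F_j]\le\exp(Ct^2R^6/L^3)$ for $|t|\le cL/R^2$.

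For $R\ge1$ let $S_l^R=\sum_{j<l}\xi_j1\{\sigma_j\le R\}$. Conditionally on the independent vector $G$,

$$
\mathbb E\big[e^{t\langle G,S_l^R\rangle}\mid G\big]\le\exp(Ct^2|G|^2R^6/L^2)\qquad\text{if }|t|\max_d|G_d|\le cL/R^2.
$$

The conditional $L^p$ norm of $\langle G,S_l^R\rangle$ is thus at most $CR^3(\sqrt p\,|G|+p\max_d|G_d|)/L$. We also have $\|G\|_p\le\sqrt{D+p}$, $\|\max_d|G_d|\|_p\le C\sqrt{p+\log D}$ and $\|\langle G,S_l^R\rangle\|_p\ge c\sqrt p\,\|S_l^R\|_p$. Therefore

$$
\|S_l^R\|_p\le CR^3(\sqrt D+p)/L.
$$

We remove the truncation by splitting according to $2^{i-1}\le\sigma_*<2^i$:

$$
\|S_l\|_p\le\sum_{i\ge1}\|S_l^{2^i}\|_{2p}\,\mathbb P(\sigma_*\ge2^{i-1})^{1/(2p)}
\le C\frac{\sqrt D+p}{L}\sum_{i\ge1}8^i\Big(\frac{\|\sigma_*\|_{8p}}{2^{i-1}}\Big)^4
\le Ce^{Cp/D}\frac{\sqrt D+p}{L}.
$$

Let $v_l$ be $r_l$ or $\partial r_l$, according to the choice of $\xi_j$. By (3), $v_l=S_l+\sum_{j<l}(LD)^{-1/2}W_jv_j$. Applying Lemma 7 to the last sum gives

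$$
\|v_l\|_p^2\le2\|S_l\|_p^2+\frac{2(1+p/D)}{L}\sum_{j<l}\|v_j\|_p^2.\tag{5}
$$

Gronwall's and Doob's inequalities yield the first assertion, for both $r_l$ and $\partial r_l$. For the second, use $f-\ell=\langle G,r_L\rangle/\sqrt D$ and $\|\langle G,v_L\rangle\|_p\le\sqrt p\,\|v_L\|_p$, integrate over $z$, and apply Morrey's inequality. ∎

### A.2 Changes of measure

A *tilt* is a law $\mathbb Q$ on $\mathcal F_L$ that leaves $A$ unchanged and shifts the conditional mean of $(W_l,b_l)$ by an $\mathcal F_l$-measurable $H_l$. It has *energy* at most $\kappa$ if $\sum_l|H_l|^2\le\kappa$ almost surely. For $a\in\mathbb R^D$ we write $f_a=\langle a,x_L\rangle/\sqrt D$.

**Lemma 8.** Fix $\delta>0$, and put $\pi=\mathbb P(\|f\|_\mu\le\delta\mid\mathcal F_L)$.

a) If $\mathbb Q$ has energy at most $\kappa$ and $\mathbb Q(E)\ge\epsilon$, then $-\log\mathbb P(E)\le\big(\sqrt{\kappa/2}+\sqrt{\log(2/\epsilon)}\big)^2$.

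b) For $\mathcal F_L$-measurable $a$, we have $\mathbb P(\|f-f_a\|_\mu\le\delta\mid\mathcal F_L)\ge e^{-|a|^2/2}\pi$.

c) If $2\le D\le L$ and $\|\,|x_L|\,\|_\mu\le L\sqrt D$, then $\pi\ge e^{-CD\log L}$.

d) Let $\rho\ge1$. If $\|\,|x_L-J\tilde z|\,\|_\mu\le\delta\sqrt D/4$ for an $\mathcal F_L$-measurable $J$ of operator norm at most $2\rho\sqrt D$, then $\pi\ge c\rho^{-Z-1}$.

*Proof.* a) We have $\log(d\mathbb Q/d\mathbb P)=U+\frac12\sum_l|H_l|^2$, where $\mathbb E_{\mathbb Q}e^{tU}\le e^{t^2\kappa/2}$. Hence $U\le\sqrt{2\kappa\log(2/\epsilon)}$ outside an event of $\mathbb Q$-probability $\epsilon/2$. Integrate $d\mathbb P/d\mathbb Q$ over the remaining part of $E$.

b) Translate $G$ by $a$, and apply Jensen's inequality on the symmetric set $\{G:\|f\|_\mu\le\delta\}$.

c) It suffices that $|G_d|\le\delta/(L\sqrt D)$ for every $d$.

d) Write $G=G'+G''$, where $G'$ is the projection onto the column space of $J$. The two parts are conditionally independent. Markov's inequality gives $\|f_{G''}\|_\mu\le\delta/2$ with probability at least $3/4$. Also $\|f_{G'}\|_\mu\le C\rho|G'|$, and $G'$ is standard Gaussian in dimension at most $Z+1$. ∎

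We next define tilts that enlarge the hidden state. Fix a subspace $V\subset\mathbb R^{Z+1}$ and deterministic numbers $0\le\alpha_l\le C/\sqrt{LD}$. Let $P_l$ be the orthogonal projection onto $J_lV$. Under $\mathbb Q$, let

$$
W_l=\widetilde W_l+\alpha_l\sqrt{LD}\,P_l,\tag{6}
$$

with $\widetilde W_l$ standard Gaussian. The energy is at most $LD\dim(V)\sum_l\alpha_l^2$. Put

$$
\rho_l=\prod_{j<l}(1+\alpha_j),\qquad\rho=\rho_L,\qquad s=\rho/\sqrt L.
$$

**Lemma 9.** Under (6), the following hold uniformly in $z$ and $l$.

a) For each fixed $p$, $\|\bar x_l\|_p\le C_p\rho_l$. Moreover, $\|r_l\|_2\le C\sqrt D\,\rho s^2$.

b) For a unit vector $v\in V$, let $q_l=|J_lv|^2/(D\rho_l^2)$. For even $p\le2D$,

$$
\big\|\max_l|q_l-\mathbb Eq_l|\big\|_p\le C\sqrt{p/D}.
$$

The mean $\mathbb Eq_l$ is nondecreasing and at most $e$. It equals $(1+1/L)^l-\langle v,\iota\rangle^2$ as long as $\rho_l=1$.

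*Proof.* a) Write $h_l=\tilde h_l+\nu_l$, where $\tilde h_l$ is conditionally centered and $\nu_l=\alpha_lP_lx_l$. Since $\phi$ is 1-Lipschitz, $|x_{l+1}|\le|x_l+\phi(\tilde h_l)|+\alpha_l|x_l|$. By Lemma 7, for even $p$ each step multiplies $(1+\|x_l\|_p^2/D)^{1/2}$ by at most $1+(1+p)/L+\alpha_l$. This proves the first bound.

Equation (3) becomes

$$
r_{l+1}=(\mathrm I+\alpha_lP_l)r_l+\big[(LD)^{-1/2}\widetilde W_lr_l+\chi(\tilde h_l)\big]+R_l,\qquad R_l=\chi(\tilde h_l+\nu_l)-\chi(\tilde h_l).
$$

The bracket is conditionally centered, with second moment at most $2\|r_l\|_2^2/L+CD\rho_l^6/L^3$. By (2), $|R_{l,d}|\le C|\nu_{l,d}|(\tilde h_{l,d}^2+\nu_{l,d}^2)$. Since $|\nu_l|\le\alpha_l\sqrt D|\bar x_l|\le C|\bar x_l|/\sqrt L$, this gives $\|R_l\|_2\le C\alpha_l\sqrt D\rho_l^3/L$. Thus $\epsilon_l=\|r_l\|_2/(\rho_l\sqrt Ds^2)$ satisfies

$$
(1+\epsilon_{l+1}^2)^{1/2}\le(1+C/L)(1+\epsilon_l^2)^{1/2}+C\alpha_l\rho_l^2/\rho^2.
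$$

As $2\alpha_l\rho_l^2\le\rho_{l+1}^2-\rho_l^2$, the last terms have bounded sum. Hence $\epsilon_l\le C$.

b) The vectors $y_l=J_lv/\rho_l$ satisfy $y_{l+1}=y_l+t_l\mathsf n_l$. Here $\mathsf n_l$ is standard Gaussian and independent of $\mathcal F_l$, and

$$
t_l^2=\frac{q_l\rho_l^2+\langle v,\iota\rangle^2}{L\rho_{l+1}^2}\le\frac{q_l+\langle v,\iota\rangle^2}{L}.
$$

Lemma 7 with exponent $2p$ gives $\|q_l\|_p\le C$. Moreover,

$$
q_{l+1}=q_l+t_l^2+\frac{2t_l\langle y_l,\mathsf n_l\rangle}{D}+t_l^2\Big(\frac{|\mathsf n_l|^2}{D}-1\Big).
$$

Taking expectations proves the statements about the mean. The third term is conditionally Gaussian, with variance at most $4(q_l+1)^2/(LD)$. By Lemma 7 in dimension one and Doob's inequality, its maximal partial sum has $L^p$ norm at most $C\sqrt{p/D}$. The same bound holds for the fourth term and for $q_0-\mathbb Eq_0$, because $\|\,|\mathsf n_l|^2/D-1\|_p\le C\sqrt{p/D}$. Finally, $t_l^2$ is affine in $q_l$ with slope at most $1/L$, so Gronwall's inequality concludes the proof. ∎

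Suppose that $1\le\rho\le\sqrt L$ and $D\log^2\rho\le CL$. The *standard tilt with gain $\rho$* is (6) with $V=\mathbb R^{Z+1}$, and with $\alpha_l$ constant on $L/3\le l<2L/3$ and zero elsewhere. Its energy is at most $CD\log^2\rho$. For $l\ge2L/3$, Lemma 9 gives $1/3\le\mathbb Eq_l\le e$. By polarization, as $D\to\infty$,

$$
\mathbb Q\Big(\tfrac14\mathrm I\le K_l\le3\,\mathrm I\ \text{ for all }l\ge2L/3\Big)\to1,\qquad K_l=\frac{J_l^\top J_l}{D\rho^2}.\tag{7}
$$

### A.3 Proof of Theorem 2

We give two constructions, both for $\min(D,L)\to\infty$. The first uses all coordinates of the hidden state, and the second places the nonlinearity in one coordinate.

Let $\mathrm{He}_k$ be the probabilists' Hermite polynomial, and let $W_{l,d}$ be row $d$ of $W_l$. In a layer that is not shifted, Gaussian integration by parts gives, for every $\mathcal F_l$-measurable $\omega\neq0$,

$$
\mathbb E\Big[|\omega|^k\mathrm{He}_k\Big(\frac{\langle\omega,W_{l,d}\rangle}{|\omega|}\Big)\phi(h_{l,d})\,\Big|\,\mathcal F_l\Big]
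=\Big(\frac{\langle\omega,x_l\rangle}{\sqrt{LD}}\Big)^k\,\mathbb E[\phi^{(k)}(h_{l,d})\mid\mathcal F_l].\tag{8}
$$

**Lemma 10.** Let $k\ge3$ be odd with $\phi^{(k)}(0)\neq0$, and let $g\in\mathcal P_k$. Consider a standard tilt with $s\to0$ and $Ds^{2k-2}\to\infty$. There is an $\mathcal F_L$-measurable $a$ such that

$$
\mathbb E_{\mathbb Q}\|f_a-g\|_\mu^2\to0,\qquad\mathbb E_{\mathbb Q}|a|^2\le C/(Ls^{2k}).
$$

*Proof.* Powers of linear forms span the homogeneous polynomials in $\tilde z$. We can therefore write $g=\phi^{(k)}(0)\sum_jc_j\langle\theta_j,\tilde z\rangle^k$, with all $\theta_j\ne0$. If $l\ge2L/3$ and $K_l\ge\mathrm I/4$, define

$$
\omega_{l,j}=\frac{J_lK_l^{-1}\theta_j}{\rho\sqrt D},\qquad
\Psi_{l,d}=\sum_jc_j|\omega_{l,j}|^k\,\mathrm{He}_k\Big(\frac{\langle\omega_{l,j},W_{l,d}\rangle}{|\omega_{l,j}|}\Big).
$$

Otherwise put $\Psi_l=0$. In the first case $|\omega_{l,j}|\le2|\theta_j|$, and

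$$
\frac{\langle\omega_{l,j},x_l\rangle}{\sqrt{LD}}=s\Big(\langle\theta_j,\tilde z\rangle+O\Big(\frac{|r_l|}{\rho\sqrt D}\Big)\Big).
$$

By (7), (8), Lemma 9a and $s\to0$,

$$
s^{-k}\,\mathbb E[\Psi_{l,d}\phi(h_{l,d})\mid\mathcal F_l]\to g(z)\tag{9}
$$

in probability, uniformly in $z$ and $l\ge2L/3$. The left side is bounded by $C(|\bar x_l|/\rho)^k$, so (9) also holds in $L^2(\mathbb Q)$, with the same uniformity.

Let $a_l=\sum_{j<l}\Psi_j$. Burkholder's inequality gives $\|a_l\|_4^2\le CLD$. For $l\ge2L/3$ the increment of $\langle a_l,x_l\rangle$ is

$$
\langle a_l,\phi(h_l)\rangle+\langle\Psi_l,x_l\rangle+\langle\Psi_l,\phi(h_l)\rangle.
$$

The first two terms are conditionally centered, and the conditional mean of the third is given by (9). By conditional independence of the coordinates, each term has expected conditional variance at most $CLDs^2$. The martingale part of $\langle a_L,x_L\rangle$ therefore has $L^2$ norm at most $CL\sqrt Ds$.

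Let $\Lambda\asymp L$ be the number of layers with $2L/3\le l<L$, and set $a=a_L/(\Lambda\sqrt Ds^k)$. Then, uniformly in $z$,

$$
\|f_a(z)-g(z)\|_2\le o(1)+C/(\sqrt Ds^{k-1})\to0.
$$

The bound on $|a|$ follows from $\|a_L\|_2^2\le CLD$. ∎

**Lemma 11.** Let $L^{2/3}\le D=o(L^4)$ and $\rho=\max(1,\sqrt{L/D})$. Fix $\delta,\gamma>0$ and

$$
g=\langle\beta_0,\tilde z\rangle+\frac\gamma M\sum_{j\le M}\phi_{\theta_j},\qquad B_g=\frac\gamma M\sum_{j\le M}|\theta_j|^2.\tag{10}
$$

Let $m\asymp\max(1,(D/L)^{1/3})$ be a multiple of $M$. Take $\sigma=1/4$ or, if $D\ge L$, any fixed $\sigma\in(0,e)$. Then

$$
-\log\mathbb P(\|f-g\|_\mu\le2\delta)\le(1+o(1))\Big(\frac{\gamma^2D}{2m^2}+\frac{LmB_g}{2\gamma\sigma\rho^2}+CD\log^2\rho\Big).
$$

*Proof.* Here $s^2=1/\min(D,L)$, and the quantities $\rho s^2$, $m/L$, $ms^2$ and $m^2/D$ all tend to zero. Use the standard tilt with gain $\rho$ up to layer $n=L-m$. Put

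$$
J=J_n,\qquad\bar J=\begin{pmatrix}J/\sqrt D\\ \iota^\top\end{pmatrix},\qquad\Sigma=\bar J^\top\bar J=\rho^2K_n+\iota\iota^\top.
$$

By (7) and Lemma 9b, $\Sigma\ge\sigma\rho^2\mathrm I$ with probability tending to one. On this event, for $n\le l<L$, shift the first row of $(W_l,b_l)$ by $\sqrt L\,\bar J\Sigma^{-1}\theta_{j(l)}$, where $j(l)$ cycles through $1,\dots,M$. The resulting tilt $\mathbb Q$ has energy at most

$$
\kappa=CD\log^2\rho+LmB_g/(\gamma\sigma\rho^2).
$$

For $l\ge n$ put $u_l=x_l-J\tilde z$, so that $u_n=r_n$. Its first coordinate changes by at most $Cm$, because $\phi$ is bounded. The other coordinates form a martingale whose increments have second moment at most

$$
D\,\mathbb E|\bar x_l|^2/L\le C(D\rho^2+\mathbb E|u_l|^2)/L.
$$

Lemma 9a and Gronwall's inequality give, uniformly in $z$ and $l\ge n$,

$$
\mathbb E|u_l|^2/D\le C(\rho^2s^4+m^2/D+ms^2)\to0.\tag{11}
$$

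On the event where the shift is applied,

$$
h_{l,1}=\langle\theta_{j(l)},\tilde z\rangle+O(|u_l|/\sqrt D)+\tilde h_{l,1},\qquad\|\tilde h_{l,1}\|_2\le Cs.
$$

Up to layer $n$ the coordinates are exchangeable under $\mathbb Q$. Hence $\|r_{n,1}\|_2\le C\rho s^2\to0$, and the first row of $J$ has $L^2$ norm at most $C\rho$. Let $\mathbf e_1$ be the first coordinate vector of $\mathbb R^D$. Summing the increments of the first coordinate gives

$$
\Big\|\frac\gamma m\,x_{L,1}+\langle\beta,\tilde z\rangle-g\Big\|_\mu\to0\ \text{ in probability},\qquad\beta=\beta_0-\frac\gamma mJ^\top\mathbf e_1,
$$

and $|\beta|/\rho$ is bounded in probability. On the event in (7), define

$$
a'=\frac{JK_n^{-1}\beta}{\rho^2\sqrt D},\qquad a=\frac{\gamma\sqrt D}{m}\mathbf e_1+a'.
$$

Then $|a'|\le2|\beta|/\rho$ and $f_{a'}=\langle\beta,\tilde z\rangle+\langle a',u_L\rangle/\sqrt D$. By (11), the following eventually hold together with $\mathbb Q$-probability at least $1/2$: $\|f_a-g\|_\mu\le\delta$, $|a|\le\gamma\sqrt D/m+C$, and the hypothesis of Lemma 8d. Lemma 8 now bounds the negative log-probability by

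$$
(\sqrt{\kappa/2}+2)^2+\tfrac12(\gamma\sqrt D/m+C)^2+C\log(2\rho).
$$

Since $\log(2\rho)=o(D/m^2)$, the claim follows. ∎

*Proof of Theorem 2.* We first prove ii). By density, $g$ may be replaced by a polynomial. It may also be replaced by a function of the form (10), since oddness absorbs signs and repeating units produces rational weights. Every sequence of pairs $(D,L)$ has a subsequence in one of the following three cases.

*Case $D\le L^{2/3}$.* Choose $k$ as in Lemma 10 with $g\in\mathcal P_k$, and take $s=D^{-1/(2k)}$. The gain $\rho=s\sqrt L$ is admissible, and $Ds^{2k-2}=D^{1/k}\to\infty$. By Lemmas 9a and 10, eventually with $\mathbb Q$-probability at least $1/2$, we have $\|f_a-g\|_\mu\le\delta$, $|a|\le C$ and the hypothesis of Lemma 8c. Lemma 8 gives a cost of at most $CD\log^2L\le CN_*$.

*Case $L^{2/3}\le D=o(L^4)$.* Each term in Lemma 11 is $O(N_*)$.

*Case $D\ge cL^4$.* Here $g\in\mathcal P_3$. Apply Lemma 10 with $k=3$ and $\rho=1$, and then Lemma 8b,d with $J=J_L$. The cost is at most $CL^2\le CN_*$.

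This proves ii). Applied to a cubic $g$ with $\|g^\perp\|_\mu>2\delta$, it also gives the lower bound on the probability in i).

For the upper bound we use Proposition 1 and Markov's inequality. If $D\ge L$, then $N_*=\min(L^2,D^{1/3}L^{2/3})\le D$. For even $p\sim\eta N_*$ with $\eta$ small, the second bound of Proposition 1 is at most $\delta/e$. The probability is then at most $e^{-p}$.

If $D\le L$, put $\lambda=\log(eL/D)\ge1$ and take an even $p\sim\eta D\lambda$. The same bound is at most $C\sqrt{\eta\lambda}\,e^{C\eta\lambda-\lambda}$, which is at most $\delta e^{-\lambda/2}$ for small $\eta$. The probability is then at most $e^{-p\lambda/2}\le e^{-cN_*}$. ∎

### A.4 Proof of Theorem 3

Put $m_*=(D/L)^{1/3}$. Then $m_*\to\infty$, $m_*=o(L)$ and $N_*=Lm_*=D/m_*^2=o(D)$.

**Lemma 12.** Let $\zeta$ be a finitely supported signed measure on $\mathcal Z$ that annihilates $\mathcal P_1$ and satisfies $|\zeta(\phi_\theta)|\le|\theta|^2$ for all $\theta$. For every $t>0$,

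$$
\limsup N_*^{-1}\log\mathbb P(|\zeta(x_L)|\ge tm_*)\le-t/(2e).
$$

*Proof.* Let $z_i$ range over the support of $\zeta$. Define

$$
\Gamma_l=\big(\langle\bar x_l(z_i),\bar x_l(z_j)\rangle\big)_{ij},\qquad\Gamma_l^0=e^{l/L}\big(\langle\tilde z_i,\tilde z_j\rangle\big)_{ij}.
$$

Apply Proposition 1 and Lemma 9b with all $\alpha_l=0$ and an even $p\sim N_*$. Both $\max_l|r_l(z_i)|/\sqrt D$ and $\max_l|q_l-\mathbb Eq_l|$ have $L^p$ norm tending to zero. Markov's inequality, polarization and continuity of the matrix square root then give, for every $\epsilon>0$,

$$
N_*^{-1}\log\mathbb P\big(\max_l|\Gamma_l^{1/2}-(\Gamma_l^0)^{1/2}|>\epsilon\big)\to-\infty.\tag{12}
$$

Put $u_l=\zeta(x_l)\in\mathbb R^D$, so that $u_0=0$. Let $\tau$ be the first $l$ with $|u_l|\ge tm_*$ or $|\Gamma_l^{1/2}-(\Gamma_l^0)^{1/2}|>\epsilon$. We condition on $\mathcal F_l$ and work on $\{l<\tau\}$.

The coordinates of $u_{l+1}-u_l$ are i.i.d., symmetric and bounded by a constant. They equal

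$$
\xi_d=\zeta(h_{l,d})+\zeta(\chi(h_{l,d})).
$$

Represent $(h_{l,d}(z_i))_i$ as $L^{-1/2}\Gamma_l^{1/2}\mathsf n$, with $\mathsf n$ standard Gaussian of fixed dimension. The term $\zeta(h_{l,d})$ is linear in $\mathsf n$. Its standard deviation is $|u_l|/\sqrt{LD}\le t\varsigma$, where $\varsigma=1/(L\sqrt{m_*})\ge L^{-3/2}$.

By polar decomposition, $L^{-1/2}(\Gamma_l^0)^{1/2}\mathsf n=(\langle\theta,\tilde z_i\rangle)_i$ for some $\theta$ with $|\theta|^2\le e^{l/L}|\mathsf n|^2/L$. Using $|\zeta(\chi_\theta)|\le|\theta|^2$ and (2), we obtain

$$
|\xi_d|\le t\varsigma|\mathsf n|+(e^{l/L}+C\epsilon)\frac{|\mathsf n|^2}{L},\qquad
|\xi_d|\le C\varsigma(1+|\mathsf n|^3),\qquad
\mathbb E\xi_d^2\le\frac{2|u_l|^2}{LD}+\frac{C}{L^3}.\tag{13}
$$

Fix $\eta\in(0,1)$, and put

$$
F_l=(|u_l|^2+\eta^2m_*^2)^{1/2},\qquad\lambda_l=\tfrac12(1-\eta)Le^{-l/L}.
$$

Concavity of the square root gives

$$
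\lambda_{l+1}F_{l+1}\le\lambda_{l+1}F_l+\sum_dY_d,\qquad Y_d=\lambda_{l+1}\frac{u_{l,d}\xi_d+\xi_d^2/2}{F_l}.
$$

Since $|\xi_d|\le C$ and $F_l\ge\eta m_*\to\infty$, we have $|Y_d|\le(1+o(1))\lambda_l|\xi_d|$. Choose $\epsilon$ small in terms of $\eta$. The first bound in (13) then eventually gives $|Y_d|\le1+(\frac12-\frac\eta4)|\mathsf n|^2$, so that $e^{|Y_d|}$ times any fixed power of $|\mathsf n|$ has bounded expectation. The other two bounds in (13) give

$$
\sum_d\mathbb E[Y_d^2e^{|Y_d|}]\le CL^2\Big(\varsigma^2+\frac{D\varsigma^4}{m_*^2}\Big)\le\frac C{m_*},\qquad
\sum_d\mathbb EY_d\le\frac{\lambda_{l+1}F_l}{L}+\frac{Cm_*^2}{L}.
$$

Now use the independence of the $Y_d$, the inequality $e^y\le1+y+y^2e^{|y|}$, and $\lambda_{l+1}(1+1/L)\le\lambda_l$. On $\{l<\tau\}$,

$$
\mathbb E[e^{\lambda_{l+1}F_{l+1}}\mid\mathcal F_l]\le\exp\big(\lambda_lF_l+Cm_*^2/L+C/m_*\big).
$$

Over $L$ layers the errors sum to $o(N_*)$. Hence $\mathbb E\exp(\lambda_{\tau\wedge L}F_{\tau\wedge L})\le\exp((\eta/2+o(1))N_*)$.

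If $|u_L|\ge tm_*$ and the event in (12) does not occur, then $\tau\le L$ and $\lambda_\tau F_\tau\ge(1-\eta)tN_*/(2e)$. Apply Markov's inequality and let $\eta\downarrow0$. ∎

*Proof of Theorem 3.* **Compactness.** Proposition 1 with an even $p\sim N_*$ gives

$$
\limsup N_*^{-1}\log\mathbb P(\|f-\ell\|_{\rm H}>R)\le\log(C/R).\tag{14}
$$

Since $f^\perp=(f-\ell)^\perp$, the laws of $f^\perp$ are exponentially tight.

Let $\mathcal K$ be the closed convex hull of the functions $\chi_\theta/|\theta|^2$, $\theta\ne0$. By (2) these functions are uniformly bounded and uniformly Lipschitz. Thus $\mathcal K$ is compact and symmetric, and $\{\|g\|_{\mathcal B}\le B\}=B\mathcal K+\mathcal P_1$. In particular, $I$ has compact sublevel sets in $\{g=g^\perp\}$, and

$$
\|g^\perp\|_\infty\le C\|g\|_{\mathcal B}.\tag{15}
$$

**Upper bound.** Let $0<B<\|g\|_{\mathcal B}$. The convex set $B\mathcal K+\mathcal P_1$ is closed under pointwise convergence, being the sum of a compact set and a finite-dimensional space. The Hahn–Banach theorem in that topology gives a finitely supported $\zeta$ with

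$$
\zeta(g)>B\ge\sup\{\zeta(g'):g'\in B\mathcal K+\mathcal P_1\}.
$$

This $\zeta$ satisfies the hypotheses of Lemma 12. Given $\mathcal F_L$, the variable $\zeta(f)$ is centered Gaussian with variance $|\zeta(x_L)|^2/D$. Split the range of $|\zeta(x_L)|/m_*$ into finitely many short intervals and a distant half-line. Lemma 12 and $D/m_*^2=N_*$ give

$$
\limsup N_*^{-1}\log\mathbb P(\zeta(f)\ge B)\le-\inf_{t>0}\Big(\frac t{2e}+\frac{B^2}{2t^2}\Big)=-\frac32\Big(\frac B{2e}\Big)^{2/3}.
$$

The event $\{\zeta(f)\ge B\}$ contains $\{\|f-g\|_\infty<\delta\}$ for small $\delta$. Now let $B\uparrow\|g\|_{\mathcal B}$. The same argument applies to $f^\perp$, because $\zeta(f^\perp)=\zeta(f)$.

**Lower bound.** Let $\|g\|_{\mathcal B}<B<\infty$. Approximate $g$ uniformly by a function $g'$ of the form (10) with $B_{g'}\le B$. Apply Lemma 11 to $g'$, with $\rho=1$ and $m\sim\gamma(2e/B)^{1/3}m_*$, and let $\sigma\uparrow e$. For every $\delta'>0$ this gives

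$$
\liminf N_*^{-1}\log\mathbb P(\|f-g\|_\mu<\delta')\ge-\frac32\Big(\frac B{2e}\Big)^{2/3}.
$$

By (14), there is a compact set $K$ such that $\{f^\perp\notin K\}$ is negligible at this rate. Since $\mu$ has full support, any sequence in $K+\mathcal P_1$ that converges to $g$ in $L^2(\mu)$ converges uniformly. The lower bound therefore holds for uniform balls as well. Let $B\downarrow\|g\|_{\mathcal B}$. The bound passes to $f^\perp$ by continuity of the projection.

Matching local bounds and exponential tightness imply the full large deviation principle (Dembo and Zeitouni, 1998, Theorem 4.1.11 and Lemma 1.2.18). ∎

### A.5 Proof of Theorem 4

**Upper bounds on the probabilities.** Powers of $D$ and of $\log L$ are $L^{o(1)}$. We claim that, for every multi-index with $|\mathbf i|=k\ge1$ and every constant $C$,

$$
\|\partial^{\mathbf i}x_l\|_p\le L^{(1-k)/2+o(1)}\exp\Big(\frac{k^2pl}{2DL}\Big),\tag{16}
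$$

uniformly in $z$, $l$ and $2\le p\le CD\log L$. It suffices to treat even $p$, since rounding up changes the bound by a constant factor. The case $k=1$ is (4).

For $k\ge2$, the chain rule gives

$$
\partial^{\mathbf i}x_l=\sum_{j<l}\phi'(h_j)\odot\partial^{\mathbf i}h_j+S_l.
$$

Each increment of $S_l$ is odd in $(W_j,b_j)$, so $S_l$ is a martingale. Each increment is also a finite sum of bounded multiples of coordinatewise products of derivatives of $h_j$, of orders $k_1,k_2,\ldots<k$ with sum $k$. By Hölder's inequality with exponents $pk/k_n$ and the induction hypothesis, such a product has $L^p$ norm at most

$$
\prod_nL^{-k_n/2+o(1)}\exp\Big(\frac{k_nkpj}{2DL}\Big)=L^{-k/2+o(1)}\exp\Big(\frac{k^2pj}{2DL}\Big).
$$

Burkholder's inequality shows that $S_l$ obeys the bound in (16). Lemma 7 gives (5) for $v_l=\partial^{\mathbf i}x_l$. The growth rate $2+2p/D$ in (5) is at most $2+k^2p/D$, so Gronwall's inequality loses only a factor $O(1+p/D)$. This proves (16).

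The Bramble–Hilbert and Markov inequalities now give

$$
\log\mathbb P(\operatorname{dist}(f,\mathcal P_{k-1})>\delta)\le p\Big(-\frac{k-1}2\log L+\frac{k^2p}{2D}+o(\log L)\Big).
$$

The choice $p=D(k-1)\log L/(2k^2)$ gives the stated constant.

For $\mathcal P_1$, apply the same argument to $r_l$ and $\partial r_l$. By (2) and (4), their sources $\xi_j$ satisfy $\|\xi_j\|_p\le L^{-3/2+o(1)}e^{9pj/(2DL)}$. Hence both obey the bound in (16) with $k=3$, and Morrey's inequality applied to $f-\ell$ gives the constant $1/18$.

**Lower bounds on the probabilities.** Since $\mathcal P_1\subset\mathcal P_2$, it suffices to treat $\mathcal P_{k-1}$. Fix $0<\eta<1/(k-1)$, and let $v$ be the first coordinate vector of $\mathbb R^{Z+1}$. Use (6) with $V=\mathbb Rv$, with $\alpha_l$ constant for $l<(1-\eta)L$ and zero afterwards, and with

$$
\rho=L^{(1+\eta)(k-1)/(2k)}.
$$

Then $s\to0$ and $Ls^{2k}\to\infty$. The energy is at most $\kappa=(1+o(1))D\log^2\rho/(1-\eta)$.

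By Lemma 9b, $\mathbb Eq_l\ge1$ and $\|q_l\|_2\le C$. The Paley–Zygmund inequality gives $\mathbb Q(q_l\ge1/2)\ge c$.

Let $\zeta$ be a divided difference of order $k$ along the first axis. It annihilates $\mathcal P_{k-1}$, and $\zeta(\langle\theta,\tilde z\rangle^k)=\langle\theta,v\rangle^k$. For $l\ge(1-\eta)L$, apply $\zeta$ to (8) with $\omega=J_lv/|J_lv|$. By Lemma 9a,

$$
\mathbb E\big[\mathrm{He}_k(\langle\omega,W_{l,d}\rangle)\,\zeta(\phi(h_{l,d}))\mid\mathcal F_l\big]=s^k\big(\phi^{(k)}(0)q_l^{k/2}+o(1)\big),
$$

where the error tends to zero in probability, uniformly in $l$. The Cauchy–Schwarz inequality gives $\mathbb E\,\zeta(\phi(h_{l,d}))^2\ge cs^{2k}$. These increments are martingale differences, so eventually

$$
\mathbb E_{\mathbb Q}|\zeta(x_L)|^2\ge c\eta LDs^{2k}\ge2D.
$$

On the other hand, $|\zeta(x_L)|^2\le CL^2D$, because $\zeta(x_0)=0$ and $\phi$ is bounded. Hence $E=\{|\zeta(x_L)|^2\ge D\}$ has $\mathbb Q(E)\ge cL^{-2}$. Lemma 8a gives $-\log\mathbb P(E)\le(1+o(1))\kappa/2$.

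On $E$, the variable $\zeta(f)$ is conditionally Gaussian with variance at least one. Since $\operatorname{dist}(f,\mathcal P_{k-1})\ge c|\zeta(f)|$, this distance exceeds $\delta$ with conditional probability bounded below. Let $\eta\downarrow0$. ∎

### A.6 Proofs of Theorems 5 and 6

Put $\mathcal R(g)=\frac12(1+\|g-g_0\|_\mu^2)$, and take the data from one infinite sequence. The function $\sqrt{\mathcal R_N}$ is 1-Lipschitz in the uniform norm. By the law of large numbers, almost surely $\mathcal R_N\to\mathcal R$ uniformly on compact subsets of $C(\mathcal Z)$. On $\mathcal P_1$, the coefficients of the quadratic function $\mathcal R_N$ converge to those of the strictly convex function $\mathcal R$.

*Proof of Theorem 5.* i) By these facts there are $\Delta,\eta>0$ such that the following hold for large $N$.

- If $\|g-g_0^\parallel\|_\infty\le\eta$, then $\mathcal R_N(g)\le\mathcal R(g_0^\parallel)+\Delta$.
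- If $\operatorname{dist}(g,\mathcal P_1)\le\eta$ and $\|g-g_0^\parallel\|_\infty>\delta$, then $\mathcal R_N(g)\ge\mathcal R(g_0^\parallel)+2\Delta$.

The first set has prior probability bounded below. Indeed, $\|f-\ell\|_\infty\to0$ in probability by Proposition 1, and the coefficients of $\ell$ are conditionally Gaussian with covariance tending to $e\,\mathrm I-\iota\iota^\top$ by Lemma 9b. Theorem 2i now gives

$$
\Pi_N(\|f-g_0^\parallel\|_\infty>\delta)\le C\big(e^{-N\Delta}+e^{CN-cN_*}\big)\to0.
$$

ii) We use the testing argument of Schwartz (1965). Let $\mathcal O$ be the set of functions in the statement, and put

$$
T_N=\frac1N\sum_i e^{-(y_i-g_0(z_i))^2/2}.
$$

If the regression function is $g$, then $T_N$ has mean $2^{-1/2}\int e^{-(g-g_0)^2/4}d\mu$. For $g\in\mathcal O$ this is at most $2^{-1/2}-\delta/10$. By Hoeffding's inequality, the event $E_N=\{T_N\ge2^{-1/2}-\delta/20\}$ has probability tending to one under $g_0$, and at most $e^{-N\delta^2/200}$ under each $g\in\mathcal O$. Let $\mathcal L(g)$ be the likelihood ratio of $g$ against $g_0$. Fubini's theorem gives

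$$
\mathbb E_{g_0}\Big[1_{E_N}\int_{\mathcal O}\mathcal L\,d\mathbb P\Big]\le e^{-N\delta^2/200}.\tag{17}
$$

Let $U=\{\|f-g_0\|_\mu<\eta\}$. By Jensen's inequality,

$$
\log\int\mathcal L\,d\mathbb P\ge\log\mathbb P(U)+\int\log\mathcal L\ d\mathbb P(\cdot\mid U).
$$

The first term is $o(N)$ by Theorem 2ii. The second has expected absolute value at most $\eta\sqrt N+N\eta^2/2$. Thus $\int\mathcal L\,d\mathbb P\ge e^{-N\delta^2/400}$, except with probability at most $C\eta^2/\delta^2+o(1)$. Combine this with (17) and let $\eta\downarrow0$. ∎

*Proof of Theorem 6.* The functional $\Phi$ has compact sublevel sets, because $I$ controls $g^\perp$ and the quadratic term controls $g^\parallel$. Hence $\mathcal M_\vartheta$ is nonempty and compact.

The lower bound of Theorem 3 at a minimizer shows that the normalizing constant of $\Pi_N$ is at least $\exp\{-N_*(\vartheta/2+\min\Phi+o(1))\}$. By (14), and by the quadratic growth of $\mathcal R_N$ along $\mathcal P_1$, there is a compact set $K\subset C(\mathcal Z)$ whose complement contributes exponentially less than this.

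Every $g\in K$ with $\operatorname{dist}(g,\mathcal M_\vartheta)\ge\delta$ has $\Phi(g)>\min\Phi$. By the upper bound of Theorem 3, a small ball around $g$ also contributes exponentially less. Finitely many such balls cover these $g$, which proves concentration.

Every minimizer has $g^\parallel=g_0^\parallel$. Write $g=g_0^\parallel+tu$, with $t>0$, $u=u^\perp$ and $\|u\|_\mu=1$, and put $a=\langle u,g_0\rangle_\mu$. Then

$$
\Phi(g)-\Phi(g_0^\parallel)=t^{2/3}\Big[\frac32\Big(\frac{\|u\|_{\mathcal B}}{2e}\Big)^{2/3}-\vartheta\,t^{1/3}\Big(a-\frac t2\Big)\Big].
$$

The bracket is positive if $a\le0$. If $a>0$ it is smallest at $t=a/2$, and its minimum has the sign of $(2\|u\|_{\mathcal B}/(ea^2))^{2/3}-\vartheta$. This identifies $\vartheta_c$.

By (15), $\|u\|_{\mathcal B}\ge c$, so $\vartheta_c>0$. Functions of finite seminorm are dense, so $\vartheta_c<\infty$ when $g_0^\perp\ne0$. For $\vartheta>\vartheta_c$ the bracket is negative at every minimizer. This forces $\vartheta t^{1/3}\|g_0\|_\mu\ge c$, and therefore $t\ge c\vartheta^{-3}$. ∎
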